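# Approximation Thresholds for the Layered Hereditary Hypergraph Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borndörfer and Heismann showed that the hypergraph assignment problem (HAP) is NP-hard and APX-hard in partitioned hypergraphs with maximum part size 2. We prove that for every maximum part size $d\ge2$ it is NP-hard to approximate within $d-\varepsilon$, even on layered hereditary instances with positive costs. On these instances feasibility is easy to decide and the ratio $d$ is attainable, so the threshold is exactly $d$. If their costs lie in $[1,C]$, we give a randomized algorithm with ratio $\min\{d,2\sqrt{Cd}\}$, and we show that the ratio $\min\{d,\sqrt{Cd}\}^{1-\varepsilon}$ is NP-hard for large $d$. On the same class, we determine the integrality gaps of the canonical and the configuration formulation up to a constant factor.

## 1 Layered Hypergraph Terminology

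**Definition 1.1** ([BH12]). A *directed hypergraph* $D=(V,W,A)$ consists of disjoint vertex sets $V,W$ with $|V|=|W|=n\geq 1$ and a set $A$ of *hyperarcs* $a\subseteq V\cup W$ with $|a\cap V|=|a\cap W|\ge1$. We call this number the *size* of $a$. Hyperarcs of size 1 are *arcs*. A *hyperassignment* is a subset of $A$ that partitions $V\cup W$.

$D$ is *partitioned with maximum part size $d$* if $V$ and $W$ are divided into *parts* of at most $d$ vertices such that every hyperarc lies in the union of a part of $V$ and a part of $W$.

**Problem 1.2** (Hypergraph Assignment Problem).

*Input:* A directed hypergraph $D=(V,W,A)$ and costs $c:A\to\mathbb Q$.

*Output:* A hyperassignment whose total cost attains the minimum $\mathrm{OPT}$, if a hyperassignment exists.

Borndörfer and Heismann [BH12, Theorem 2.1] proved that the HAP is NP-hard and APX-hard for $d=2$. Their reduction shows that even the existence of a hyperassignment is NP-complete to decide. Unrestricted instances therefore admit no approximation guarantee unless P = NP. We ask how much hardness remains when this obstacle is removed, that is, when hyperarcs are merely optional bundles of arcs.

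**Definition 1.3.** A partitioned hypergraph is *layered* if each vertex $v$ has a *layer* $\lambda(v)$ such that $\lambda$ is injective on every part and $\lambda(a\cap V)=\lambda(a\cap W)$ for all $a\in A$. A hyperarc of size $k$ then splits into $k$ vertex pairs, one for each of its layers. We call them its *strands*.

A layered instance is *hereditary* if, for every $a\in A$, each union $a'$ of one or more strands of $a$ is a hyperarc with $c(a')\le c(a)$.

For positive integers $d$ and $C$, let $\mathrm{HAP}(d,C)$ be the HAP on layered hereditary instances with maximum part size $d$ and costs in $[1,C]$. Parts and layers are given with the input.

One may think of a layer as a day, and of a hyperarc as one connection operated on several days. A hereditary instance is feasible exactly if its arcs contain a perfect matching. This can be tested in polynomial time, and we assume it throughout. We prove the following bounds.

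| Layered hereditary instances | Ratio attained (Section 3) | NP-hard ratio (Section 2) |
|---|---|---|
| any $d\ge2$, unrestricted $C$ | $d$ | $d-\varepsilon$ |
| large $d$, $C\le d$ | $2\sqrt{Cd}$, randomized | $(\sqrt{Cd})^{1-\varepsilon}$ |
| $d=2$, $C=1$ | $3/2$ | some constant above 1 |

The first row replaces the APX-hardness for part size 2 by the factor $2-\varepsilon$, on a subclass where this factor is best possible.

The closest other work concerns multistage matchings. Chimani, Troost and Wiedera [CTW22] minimize the union of two perfect matchings, one from each of two given graphs. For graphs with a common bipartition, this is $\mathrm{HAP}(2,1)$ with two layers. They prove NP-hardness and obtain the ratio $2-1/\sqrt{2\mu}$, where $\mu$ is the number of common edges. The last row of the table improves both statements in the bipartite case. The models of [GTW14, BELP18] penalize changed edges while retained edges may be free, so their costs do not satisfy Definition 1.3. Monnot [Mon05, Mon08] studies perfect matchings with few edge colors and rules out constant ratios when the color classes are unbounded. In our setting the bundles have bounded size, and the dependence on this bound is what we determine.

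We write $[k]=\{1,\dots,k\}$.

## 2 Complexity Results

**Theorem 2.1.** *Let $0<\varepsilon<1$. The following statements hold under deterministic polynomial-time reductions.*

*(a) For every $d\ge2$ there is a $C$ such that approximating $\mathrm{HAP}(d,C)$ within $d-\varepsilon$ is NP-hard.*

*(b) There is a $d_0=d_0(\varepsilon)$ such that, for all $d\ge d_0$ and all $C\ge1$, approximating $\mathrm{HAP}(d,C)$ within $\min\{d,\sqrt{Cd}\}^{1-\varepsilon}$ is NP-hard.*

*(c) There is an absolute constant $\varepsilon_0>0$ such that approximating $\mathrm{HAP}(2,1)$ within $1+\varepsilon_0$ is NP-hard.*

We reduce from projection games. Such a game consists of a bipartite graph $(U\cup Y,E)$, alphabets $\Sigma_U,\Sigma_Y$, and a map $\varphi_e:\Sigma_U\to\Sigma_Y$ for each edge $e$. A labeling of the vertices satisfies $e=(u,y)$ if $\varphi_e$ maps the label of $u$ to the label of $y$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

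**Theorem 2.2** (Minzer and Zheng [MZ24]). *For every $\gamma>0$, every sufficiently large power of two $q$, and every $\delta>0$, it is NP-hard to distinguish projection games with $|\Sigma_U|,|\Sigma_Y|\le q$ and value at least $1-\delta$ from those with value at most $q^{\gamma-1}$.*

We use that $\delta$ may be chosen after $q$, as stated in the abstract of the arXiv version of [MZ24].

The first step passes from two provers to many. This idea goes back to Feige [Fei98], and a variant is applied to path problems in [CMM25]. For part (b), the number of provers has to be almost as large as the alphabet.

**Definition 2.3.** A *$(g,Q)$-system* $S$ consists of disjoint sets of variables $Y_1,\dots,Y_g$, an alphabet $\Sigma$, and a list $B$ of $m\ge1$ *tests*. For each $i\in[g]$, a test $b$ specifies a variable $y_i(b)\in Y_i$ and a surjection $\pi_{b,i}:[Q]\to\Sigma$. Every variable occurs in some test. The elements of $[Q]$ are called *views*.

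Given a labeling $\sigma:\bigcup_iY_i\to\Sigma$, a set $T$ of views *explains* $b$ if $\sigma(y_i(b))\in\pi_{b,i}(T)$ for all $i$. Let $\tau_b(\sigma)\in[g]$ be the minimum size of such a set, and put
$$\tau(S)=\min_\sigma\frac1m\sum_{b\in B}\tau_b(\sigma).$$

**Lemma 2.4.** *Let $\alpha,\eta\in(0,1)$ be rational and let $k$ be a positive integer with $(k+1)(1-\alpha)>1$. For every sufficiently large power of two $q$ and every positive integer $g\le q^\alpha$, it is NP-hard to distinguish $(g,2q)$-systems with $\tau(S)\le1+\eta$ from those with $\tau(S)\ge(1-\eta)g/k$.*

*Proof.* Fix $\gamma>0$ with $(k+1)(1-\alpha-2\gamma)>1$, and take a game from Theorem 2.2 with $\delta=\eta/(2g^2)$. Delete isolated vertices. By duplicating labels in $\Sigma_U$ and adding unused labels to $\Sigma_Y$, we may assume that $|\Sigma_U|=q$ and $\Sigma_Y=\mathbb Z_q$.

Let $Y_i=Y\times\{i\}$ and $\Sigma=\mathbb Z_q$. The set of views is the disjoint union of $\Sigma_U$ and $\mathbb Z_q$. We first describe a random test. Choose $u\in U$ with probability proportional to its degree. Then, independently for each $i\in[g]$, choose a uniform edge $e_i=(u,y_i)$ at $u$ and an independent uniform $s_i\in\mathbb Z_q$. The $i$-th variable is $(y_i,i)$, and
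$$\pi_i(\kappa)=\begin{cases}\varphi_{e_i}(\kappa)&\text{if }\kappa\in\Sigma_U,\\ \kappa+s_i&\text{if }\kappa\in\mathbb Z_q.\end{cases}$$
The second case makes $\pi_i$ surjective. Each $e_i$ is uniformly distributed on $E$.

Suppose that the game has value at least $1-\delta$, and use an optimal labeling of the game on every $Y_i$. With probability at least $1-g\delta$, the label of $u$ alone explains the test. Hence $\mathbb E\,\tau_b\le1+g^2\delta=1+\eta/2$.

Now suppose that the value is at most $q^{\gamma-1}$, and fix any labeling $\sigma$. Put
$$p_i(u)=\max_{\kappa\in\Sigma_U}\Pr[\varphi_{e_i}(\kappa)=\sigma(y_i,i)\mid u],\qquad \mu(u)=\sum_{i=1}^g\Big(p_i(u)+\frac1q\Big).$$
Labeling each $u$ by a maximizer and each $y$ by $\sigma(y,i)$ shows that $\mathbb E\,p_i(u)\le q^{\gamma-1}$. Thus $\mathbb E\,\mu(u)\le2q^{\alpha+\gamma-1}$. For $\theta=q^{\alpha+2\gamma-1}$, Markov's inequality gives $\Pr[\mu(u)>\theta]\le2q^{-\gamma}$.

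For a view $\kappa$, let $Z_\kappa$ count the indices $i$ with $\pi_i(\kappa)=\sigma(y_i,i)$. Given $u$, this is a sum of independent indicators with mean at most $\mu(u)$. A union bound over the sets of $k+1$ indices gives $\Pr[Z_\kappa>k\mid u]\le\mu(u)^{k+1}$. Therefore
$$\Pr[Z_\kappa>k\text{ for some }\kappa]\le2q^{-\gamma}+2q\,\theta^{k+1}.$$
By the choice of $\gamma$, this is at most $\eta/2$ for large $q$. If all $Z_\kappa$ are at most $k$, then explaining the test takes at least $g/k$ views. So $\mathbb E\,\tau_b(\sigma)\ge(1-\eta/2)g/k$.

It remains to replace the distribution by a list. Since $g$ and $q$ are constants, the number $N$ of outcomes is polynomial. Let $K=\lceil2gN/\eta\rceil$, and list an outcome of probability $p$ exactly $\lceil Kp\rceil$ times. Then $K\le m\le K+N$. For every labeling, the average of $\tau_b$ over the list lies between $\frac K{K+N}\mathbb E\,\tau_b\ge(1-\eta/2)\mathbb E\,\tau_b$ and $\mathbb E\,\tau_b+gN/K\le\mathbb E\,\tau_b+\eta/2$. Both claims follow. $\square$

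The second step represents a label by a path and a view by a long track that several layers can share. Unused tracks must also be covered, and their cost could hide the gap. We therefore place $t$ copies of the construction on the same parts. The copies are shifted against each other so that they share the cost of unused tracks, but never that of used ones.

**Lemma 2.5.** *Fix positive integers $g,Q,t,C,L$. From a $(g,Q)$-system $S$ with $m\ge t$ tests one can construct in polynomial time an instance of $\mathrm{HAP}(gt,C)$ with*
$$Ct\,\tau(S)\ \le\ \frac{\mathrm{OPT}}{Lm}\ \le\ Ct\,\tau(S)+Q\Big(1+\frac{7gt}L\Big).$$

The condition $m\ge t$ can always be met by repeating the whole list of tests.

*Proof.* The layers are the pairs $(j,i)$ with $0\le j<t$ and $i\in[g]$.

*Arcs.* For every layer $(j,i)$ and every $y\in Y_i$ we build a separate acyclic digraph $G_{j,y}$. Let $b_1,\dots,b_r$ be the tests containing $y$. The nodes are

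- a source and a sink,
- *switch nodes* $(\rho,s)$ for $0\le\rho\le r$ and $s\in\Sigma$,
- *track nodes* $(b_\rho,\kappa,\ell)$ for $\rho\in[r]$, $\kappa\in[Q]$ and $0\le\ell\le L$.

For each $s\in\Sigma$ there are links from the source to $(0,s)$ and from $(r,s)$ to the sink. For each $\rho\in[r]$ and $\kappa\in[Q]$, with $s=\pi_{b_\rho,i}(\kappa)$, there is the path of links
$$(\rho-1,s)\to(b_\rho,\kappa,0)\to(b_\rho,\kappa,1)\to\dots\to(b_\rho,\kappa,L)\to(\rho,s).$$
A source–sink path thus amounts to one label $s$ for $y$ and, for every test $b$ containing $y$, one view $\kappa$ with $\pi_{b,i}(\kappa)=s$.

Every node $\nu$ other than a sink yields a vertex $\nu^+\in V$, and every node other than a source yields a vertex $\nu^-\in W$. These vertices belong to layer $(j,i)$. A link $\nu\to\omega$ yields the arc $\{\nu^+,\omega^-\}$. Every switch node and every track node $\nu$ also has the *idle arc* $\{\nu^+,\nu^-\}$.

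The links selected by a perfect matching leave each source once and enter each sink once. Any other node is either idle, or entered and left exactly once. Since the digraphs are acyclic, perfect matchings correspond exactly to choices of one source–sink path in each $G_{j,y}$.

*Parts.* Fix a bijection $\iota:B\times[Q]\to\mathbb Z_{mQ}$. A *site* is an element of $\mathbb Z_{mQ}\times\{0,\dots,L\}$. We place the track node $(b,\kappa,\ell)$ of layer $(j,i)$ at the site
$$(\iota(b,\kappa)+j\ell,\ \ell).$$
Every site receives exactly one node from each layer. The vertices $\nu^+$ of a site form a part of $V$, and its vertices $\nu^-$ form a part of $W$. All remaining vertices form singleton parts. The digraph $G_{j,y}$ contributes $2+2(r+1)|\Sigma|\le6rQ$ singletons, so there are at most $6gtmQ$ in total.

*Hyperarcs.* Group the arcs into classes according to the two parts they join. There are three kinds of classes.

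1. The *idle class* of a site consists of its $gt$ idle arcs.
2. The *track class* $(j,b,\kappa,\ell)$, with $\ell\in[L]$, consists of the $g$ arcs for the links $(b,\kappa,\ell-1)\to(b,\kappa,\ell)$ in the layers $(j,1),\dots,(j,g)$. The first coordinates of its two sites differ by $j$. As $t\le mQ$, the two sites determine $j$, and hence also $b$ and $\kappa$. So different track classes join different pairs of parts.
3. An arc that meets a singleton part is alone in its class, because the other part has at most one vertex in its layer.

The hyperarcs are all unions of one or more arcs from a single class. Those from track classes cost $C$, and all others cost 1. This is an instance of $\mathrm{HAP}(gt,C)$.

*Lower bound.* Split a hyperassignment into its strands. For each $j$, the resulting paths define a labeling $\sigma_j$. Let $T_{j,b}$ be the set of views chosen for $b$ in the layers $(j,1),\dots,(j,g)$. This set explains $b$ under $\sigma_j$. For every $\kappa\in T_{j,b}$, each of the $L$ track classes $(j,b,\kappa,\ell)$ contributes a hyperarc. The cost is therefore at least
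$$CL\sum_{j}\sum_{b}|T_{j,b}|\ge CLtm\,\tau(S).$$

*Upper bound.* Take an optimal labeling and a minimum explaining set for every test. Use them for all $j$ to choose the paths, and merge the selected arcs of each class into one hyperarc. The track classes cost at most $CLtm\,\tau(S)$. The other classes cost at most $(L+1)mQ+6gtmQ\le LmQ(1+7gt/L)$. $\square$

*Proof of Theorem 2.1.* We combine Lemmas 2.4 and 2.5 with $Q=2q$. The two alternatives of Lemma 2.4 are called the yes case and the no case.

(a) Let $\alpha=1/3$, $k=1$ and $g=d$, and let $q\ge d^3$ be large enough. Set $t=1$, $L=7d$ and $C=\lceil2Q/\eta\rceil$. Then $\mathrm{OPT}/(Lm)$ is at most $C(1+\eta)+2Q\le C(1+2\eta)$ in the yes case, and at least $C(1-\eta)d$ in the no case. For small $\eta$, the quotient exceeds $d-\varepsilon$.

(b) We may assume that $\varepsilon$ is rational. We may also assume $C\le d$, since $\mathrm{HAP}(d,d)$ is a special case of $\mathrm{HAP}(d,C)$ for larger $C$. Put $R=\sqrt{Cd}$, so that $\sqrt d\le R\le d$. Let $\alpha=1-\varepsilon/2$, $k=\lceil2/\varepsilon\rceil$ and $\eta=1/2$. Let $q$ be the power of two with $R/2<q\le R$. It is large enough for Lemma 2.4 if $d_0$ is large. Set
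$$g=\lfloor q^\alpha\rfloor,\qquad t=\lfloor d/g\rfloor,\qquad L=7gt.$$
Then $gt\le d$ and $Ct\ge R^2/(2g)\ge q/2$, so $2Q\le8Ct$. Hence $\mathrm{OPT}/(Lm)$ is at most $10Ct$ in the yes case and at least $Ctg/(2k)$ in the no case. For large $d_0$, the quotient satisfies
$$\frac g{20k}\ge\frac{(R/2)^{1-\varepsilon/2}}{40k}>R^{1-\varepsilon}.$$

(c) Let $\alpha=1/3$, $k=1$, $g=2$ and $\eta=1/10$, and fix a large enough $q$. Set $t=C=1$ and $L=140Q$. In the yes case, $\mathrm{OPT}/(Lm)\le Q+1.2$.

In the no case we also count the idle classes. Since $t=1$, every site belongs to a single test. If $|T_{0,b}|=1$, the idle and track classes of $b$ cost at least $L(Q-1)+L=LQ$. If $|T_{0,b}|=2$, the two layers use different tracks. Then an idle arc is selected at every site of $b$, and the cost is at least $L(Q+2)$. Since $\tau(S)\ge1.8$, the second situation occurs for at least $0.8m$ tests. Hence $\mathrm{OPT}/(Lm)\ge Q+1.6$. As $Q$ is a constant, this proves (c). $\square$

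## 3 Rounding and the Strength of Two Formulations

The linear relaxation of the canonical formulation of the HAP is
$$z_{\mathrm{LP}}=\min\Big\{\sum_{a\in A}c(a)x_a\ :\ \sum_{a\ni v}x_a=1\ \ \forall v\in V\cup W,\ \ x\ge0\Big\}.\tag{LP}$$

**Definition 3.1.** A *configuration* of a part $P$ is a set of pairwise disjoint hyperarcs that all meet $P$ and together cover $P$. Let $z_{\mathrm{ext}}$ be the optimum of (LP) under the following additional requirement: for every part $P$, the vector $(x_a)_{a\cap P\neq\emptyset}$ is a convex combination of incidence vectors of configurations of $P$.

This is the relaxation of the extended formulation of Borndörfer and Heismann, who show that it implies all clique inequalities [BH12, Theorem 3.6]. We have $z_{\mathrm{LP}}\le z_{\mathrm{ext}}\le\mathrm{OPT}$.

We round (LP) by giving each hyperarc an exponentially distributed weight and computing a minimum weight perfect matching in every layer. Since the layers see the same weights, they tend to choose the same hyperarcs. Shared exponential variables are a known device for correlated rounding, see, e.g., [BNS13]. Our analysis rests on a special case of the inequality of Dyer, Frieze and McDiarmid, whose argument we include.

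**Lemma 3.2** ([DFM86]). *Let $\Gamma$ be a real matrix of rank $r$ with $N$ columns, let $\bar x\in\mathbb R^N$ be positive, and let $\beta=\Gamma\bar x$. Let $T_1,\dots,T_N$ be independent exponential variables with rates $\bar x_1,\dots,\bar x_N$. Then $Z=\min\{T\cdot x:\Gamma x=\beta,\ x\ge0\}$ satisfies $\mathbb E Z\le r$.*

*Proof.* Delete dependent rows. Let $\beta'=\Gamma(\bar x+\zeta)$ for a small generic vector $\zeta>0$. Then for every basis $J$ the vector $\Gamma_J^{-1}\beta'$ has no zero entry, and if it is positive, then $\Gamma_J^{-1}\beta\ge0$. Call $J$ *good* if $\Gamma_J^{-1}\beta'>0$.

Define $p^J$ by $p^J\cdot\Gamma_e=T_e$ for $e\in J$. Let $O_J$ be the event that $T_e>p^J\cdot\Gamma_e$ for all $e\notin J$. The program with right-hand side $\beta'$ is feasible, bounded below and nondegenerate, and almost surely no nonbasic reduced cost vanishes. Hence, almost surely, $O_J$ occurs for exactly one good basis $J$. This basis is also optimal for $\beta$, so $Z=p^J\cdot\beta$.

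Condition on $(T_e)_{e\in J}$ and on $O_J$. By memorylessness, each $T_e$ with $e\notin J$ has conditional mean $\max\{0,p^J\cdot\Gamma_e\}+1/\bar x_e$. The conditional mean of $T\cdot\bar x$ is therefore at least
$$p^J\cdot\Gamma\bar x+N-r=Z+N-r.$$
The unconditional mean of $T\cdot\bar x$ is $N$, which gives $\mathbb EZ\le r$. $\square$

**Theorem 3.3.** *For every feasible instance of $\mathrm{HAP}(d,C)$, a hyperassignment of cost at most $d\,z_{\mathrm{LP}}$ can be computed in deterministic polynomial time. A hyperassignment of cost at most $2\sqrt{Cd}\,z_{\mathrm{LP}}$ can be computed by a randomized algorithm that always meets this bound and runs in expected polynomial time.*

*Proof.* Let $x$ be a basic optimal solution of (LP). For every arc $e$ put
$$\bar x_e=\sum_{a\supseteq e}x_a.$$
The strands of a hyperarc partition it, so $\bar x$ is a fractional perfect matching in the bipartite graph of arcs. Each strand of $a$ costs at most $c(a)$, so $\sum_ec(e)\bar x_e\le d\,z_{\mathrm{LP}}$. The bipartite perfect matching polytope is integral. A minimum cost perfect matching of arcs therefore proves the first claim.

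For the second claim let $K=2\sqrt{Cd}$. By the first claim we may assume $K\le d$. We consider only hyperarcs $a$ with $x_a>0$ and their strands, and proceed as follows.

1. For each such $a$, draw an independent exponential variable $\xi_a$ with rate $x_a$. Let $\hat\xi_a$ be $\xi_a$ rounded up to a multiple of $1/(2n)$.
2. For each strand $e$, let $h(e)$ be a hyperarc $a\supseteq e$ with minimum $\hat\xi_a$. Give $e$ the weight $\hat\xi_{h(e)}$.
3. Compute a minimum weight perfect matching $M$.
4. For each $a\in h(M)$, output the union of the arcs $e\in M$ with $h(e)=a$.

Only the rounded variables have to be generated, which takes expected polynomial time. Since the instance is hereditary, the output is a hyperassignment $H$ with $c(H)\le\sum_{a\in h(M)}c(a)$.

The variable $T_e=\min_{a\supseteq e}\xi_a$ is exponential with rate $\bar x_e$. No hyperarc contains two arcs of the same layer, so the variables $T_e$ within one layer are independent. The degree equations of a layer with $2n_i$ vertices have rank at most $2n_i-1$. Applying Lemma 3.2 to each layer and summing, we see that the minimum $T$-weight of a perfect matching has mean at most $2n-1$. Rounding adds at most $1/2$. Consequently,
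$$\mathbb E\sum_{a\in h(M)}\xi_a\le\mathbb E\sum_{e\in M}\hat\xi_{h(e)}\le2n-\tfrac12.\tag{1}$$

Since $c(a)\le C$, we have
$$c(a)\le c(a)\max\{0,1-\xi_a/K\}+C\xi_a/K.$$
The density of $\xi_a$ is at most $x_a$, so the maximum has mean at most $Kx_a/2$. We sum the first term over all $a$ with $x_a>0$ and the second over $h(M)$. With (1), this gives
$$\mathbb E\,c(H)\le\frac K2z_{\mathrm{LP}}+\frac{C(2n-1/2)}K.$$
All costs are at least 1, so $n=\sum_a|a\cap V|\,x_a\le d\,z_{\mathrm{LP}}$. Hence $2Cn/K\le Kz_{\mathrm{LP}}/2$. Using also $z_{\mathrm{LP}}\le Cn$, we obtain
$$\mathbb E\,c(H)\le Kz_{\mathrm{LP}}-\frac C{2K}\le Kz_{\mathrm{LP}}\Big(1-\frac1{2K^2n}\Big).$$
By Markov's inequality, $c(H)\le Kz_{\mathrm{LP}}$ with probability at least $1/(2d^2n)$. We repeat the procedure until this happens. $\square$

For part size 2, the next theorem shows that Theorem 2.1(a) cannot hold with unit costs unless P = NP.

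**Theorem 3.4.** *For every feasible instance of $\mathrm{HAP}(2,1)$, a hyperassignment of cost at most $\frac32z_{\mathrm{LP}}$ can be computed in deterministic polynomial time.*

*Proof.* Let $x$ and $\bar x$ be as above. Let $F$ be the set of hyperarcs of size 2 with $x_a>0$, and put $f=\sum_{a\in F}x_a$. Summing the equations over $V$ gives $z_{\mathrm{LP}}=n-f$ and $f\le n/2$.

Each member of $F$ is the union of two parts. So $F$ is the edge set of a bipartite graph on the at most $n$ parts of size 2. A cycle in this graph would make the corresponding columns of (LP) linearly dependent. Since $x$ is basic, the graph is a forest, and $|F|\le n$.

In every layer, write $\bar x$ as a convex combination of polynomially many perfect matchings. Select one of them with probability equal to its coefficient, independently for the different layers. Whenever both strands of some $a\in F$ are selected, replace them by $a$. Distinct such hyperarcs are disjoint, because a common vertex would give a common strand and thus the same two parts.

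The strands of $a$ lie in different layers, so $a$ is used with probability at least $x_a^2$. By the Cauchy–Schwarz inequality, the expected cost is at most
$$n-\sum_{a\in F}x_a^2\le n-\frac{f^2}n=\Big(1+\frac fn\Big)(n-f)\le\frac32z_{\mathrm{LP}}.$$
The conditional expectation given the choices in some of the layers is explicitly computable. We can therefore fix the layers one at a time without increasing it. $\square$

Finally, we show that in the worst case the configuration constraints improve the guarantee of Theorem 3.3 by at most a constant factor. No complexity assumption is needed here.

**Theorem 3.5.** *Let $d\ge2$.*

*(a) For every $C\ge1$, some instance of $\mathrm{HAP}(d,C)$ has $\mathrm{OPT}\ge\frac1{16}\min\{d,\sqrt{Cd}\}\,z_{\mathrm{ext}}$.*

*(b) For every $\varepsilon>0$ there is a $C$ such that some instance of $\mathrm{HAP}(d,C)$ has $\mathrm{OPT}\ge(d-\varepsilon)\,z_{\mathrm{ext}}$.*

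*Proof.* Consider the $(g,Q)$-system $S$ with one variable in each $Y_i$, in which both labels and views are the elements of $\mathbb Z_Q$. For each $s\in\mathbb Z_Q^g$ it has $t$ identical tests with $\pi_i(\kappa)=\kappa+s_i$. Under any labeling, the $g$ views required by a uniformly random test are independent and uniform. Hence
$$\tau(S)=Q\big(1-(1-1/Q)^g\big).$$

Apply Lemma 2.5 with $L=7gt$. For $J\subseteq\{0,\dots,t-1\}$ let $p_J=Q^{-|J|}(1-1/Q)^{t-|J|}$. Define $x$ by assigning

- $1/Q$ to the union of each track class and to each non-idle arc that meets a singleton part,
- $1-1/Q$ to the idle arc of each switch node,
- $p_J$, at every site and for every proper subset $J$, to the union of the idle arcs in the layers $(j,i)$ with $j\notin J$,

and 0 to all other hyperarcs.

At a singleton part the values sum to 1, because $|\Sigma|=Q$ and the maps $\pi_i$ are bijections. Each incident hyperarc is a configuration by itself, so the requirement of Definition 3.1 holds there.

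At a part belonging to a site, choose $J$ with probability $p_J$. Take the idle hyperarc for $J$ if $J$ is a proper subset. For every $j\in J$, add the non-idle arcs of the layers $(j,1),\dots,(j,g)$ at this part. They form either a full track class, which we merge, or $g$ single arcs. The result is a random configuration with marginals $x$.

Thus $x$ is feasible in the sense of Definition 3.1. Its cost is at most
$$LmCt+(L+1)mQ+6gtmQ\le Lm(Ct+2Q).$$
Together with Lemma 2.5, this gives
$$\frac{\mathrm{OPT}}{z_{\mathrm{ext}}}\ge\frac{Ct}{Ct+2Q}\,\tau(S).\tag{2}$$

For (a), we may again assume $C\le d$. Put $R=\sqrt{Cd}$, $g=Q=\lfloor R\rfloor\ge R/2$ and $t=\lfloor d/g\rfloor$. Then $Ct\ge R^2/(2g)\ge Q/2$. The right-hand side of (2) is therefore at least $(1-1/\mathrm e)Q/5\ge R/16$.

For (b), take $g=d$, $t=1$ and $C=Q^2$. The right-hand side of (2) tends to $d$ as $Q\to\infty$. $\square$

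By Theorems 3.3 and 3.5, both formulations have integrality gap $\Theta(\min\{d,\sqrt{Cd}\})$ on $\mathrm{HAP}(d,C)$. For fixed $C$, our hardness result matches the exponent of $d$ in this bound but not its exact order. We also leave open whether the square-root guarantee survives when a hyperarc may bundle several arcs of one layer.
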